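\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}[1]{\mathcal{S}^{#1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof #1.}\ }
\numberwithin{equation}{section}

\title{\bf Helly and Barvinok--Pataki bounds for exact certificates\\ in semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Pataki proved that the system
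\begin{equation}\label{p}\tag{P}
A_i\bullet X=b_i\ \ (i=1,\dots,m),\qquad X\succeq 0
\end{equation}
is infeasible exactly when row operations and a rotation bring some $k+1$ of its equations into an evidently contradictory staircase form. This staircase may fill the whole matrix. We determine how small it can be made, in terms of the dimension $d$ of the affine space defined by the equations.

When Farkas' lemma fails, there is a staircase with the least possible $k$ whose block sizes satisfy $\sum_i r_i(r_i+1)/2\le d$, and which vanishes outside a corner of order at most
$$\min\{\,d+1,\ \sqrt{(4k+6)d}\,\}.$$
The first bound is attained for every sequence of block sizes, and we find the exact worst case order of the corner for every $k$ and $d$.

Two consequences hold without any constraint qualification. A linear matrix inequality in $d$ variables is feasible if all of its compressions of order at most $d+1$ are. Also, the Barvinok--Pataki rank bound extends to exact certificates of the optimal value of a semidefinite program.
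\end{abstract}

\section{Introduction. A small certificate of infeasibility and its proof}

An infeasible system of linear inequalities in $d$ variables has an infeasible subsystem with at most $d+1$ inequalities. In semidefinite programming (SDP) the counterpart is the Barvinok--Pataki bound: if a Farkas certificate exists, then there is one of rank at most $\sqrt{2d+2}$. However, an infeasible SDP need not have a Farkas certificate. This paper proves sharp bounds of the same kind for {\em all} infeasible SDPs.

In \eqref{p} the $A_i$ and $X$ belong to the space $\sym n$ of symmetric matrices of order $n$, we write $A\bullet X=\tr(AX)$, and $X\succeq0$ says that $X$ is positive semidefinite (psd). We assume throughout that the linear equations alone are solvable, and set
$$
\cH=\{X\in\sym n: A_i\bullet X=b_i\ \forall i\},\qquad d=\dim\cH,\qquad t(r)=r(r+1)/2 .
$$
Thus \eqref{p} is a linear matrix inequality in $d$ variables.

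To see what can be expected, consider the system
\begin{equation}\label{mot}
X=\begin{pmatrix}0&B\\ B^T&\tau I\end{pmatrix}\succeq0,\qquad \tr B=1,
\end{equation}
where $\tau$ is a scalar and $B$ has order $p$. It is infeasible, since the zero block forces $B=0$. This argument uses all $2p$ rows of $X$. If $B$ is required to be {\em diagonal}, then $d=p$, and there is a much smaller proof. With $e$ the all ones vector, the restriction of $X$ to the span of $(e,0)$ and $(0,e)$ is
$\left(\begin{smallmatrix}0&1\\1&p\tau\end{smallmatrix}\right)$, which is never psd.
If $B$ is only required to be {\em upper triangular}, then $d=t(p)$, and we will see that no proper subspace reveals the infeasibility. This suggests that a certificate can be forced to be large only by using many variables.

\begin{Definition}
An {\em elementary reformulation} of \eqref{p}, as introduced in \cite{LP15}, results from performing invertible row operations on the equations and a {\em rotation}, which replaces every $A_i$ by $V^TA_iV$ for one invertible $V$.

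Matrices $A_1',\dots,A_{k+1}'\in\sym n$ form a {\em staircase} of {\em length} $k$, with {\em block sizes} $r_1,\dots,r_k>0$ and $r_{k+1}\ge0$, if
$$
A_i'=\begin{pmatrix}\times&\times&\times\\ \times&I_{r_i}&0\\ \times&0&0\end{pmatrix}\qquad(i=1,\dots,k+1).
$$
Here the first diagonal block has order $r_1+\dots+r_{i-1}$, and the $\times$ blocks are arbitrary. The {\em width} of the staircase is the least $w$ such that all of its matrices vanish outside the leading $w$ by $w$ corner.
\end{Definition}

Liu and Pataki \cite[Theorem 1]{LP15} proved that \eqref{p} is infeasible if and only if it has an elementary reformulation
\begin{equation}\label{pref}\tag{P$_{\rm ref}$}
\begin{array}{rcll}
A_i'\bullet X&=&0&(i=1,\dots,k)\\
A_{k+1}'\bullet X&=&-1\\
A_i'\bullet X&=&b_i'&(i=k+2,\dots,m)\\
X&\succeq&0
\end{array}
\end{equation}
in which $A_1',\dots,A_{k+1}'$ is a staircase. The system is {\em strongly infeasible} if $k=0$ is possible, that is, if a Farkas certificate exists. Otherwise it is {\em weakly infeasible}.

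To state our result, write a positive integer $w$ as $w=1+(2k+3)q+s$ with integers $q\ge0$ and $0\le s\le 2k+2$, and define
\begin{equation}\label{phi}
\phi(k,w)=(2k+3)\,t(q)+\max\{1,\ s(q+1)\}.
\end{equation}

\begin{Theorem}\label{main}
The system \eqref{p} is infeasible if and only if it has a reformulation \eqref{pref} whose length $k$ is the least possible, and whose block sizes and width $w$ satisfy the following.
\begin{enumerate}
\item[(1)] If $k=0$, then $w=r_1$ and $t(r_1)\le d+1$.
\item[(2)] If $k\ge1$, then
\begin{equation}\label{bounds}
t(r_1)+\dots+t(r_{k+1})\le d\qquad\text{and}\qquad \phi(k,w)\le d .
\end{equation}
In particular, $w\le\min\{\,d+1,\ \sqrt{(4k+6)d}\,\}$.
\end{enumerate}
\end{Theorem}

Part (1) is the Barvinok--Pataki bound, and the new statement is part (2). Neither inequality in \eqref{bounds} involves $n$, and Theorem \ref{sharp} will show that neither can be improved.

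The ``if'' direction is the argument of \cite{LP15}, and it yields slightly more. Suppose that $X$ satisfies the equations of \eqref{pref}, and that just its leading $w$ by $w$ corner is psd. Going through the first $k$ equations in order, we find that the first $r_1+\dots+r_k$ rows of this corner vanish. Hence $A_{k+1}'\bullet X\ge0$, which is impossible.

So already the corner is infeasible. Undoing the rotation, we get a theorem of Helly type.

\begin{Corollary}\label{helly}
Let $F(x)=F_0+x_1F_1+\dots+x_dF_d$ with $F_i\in\sym n$. Then $F(x)\succeq0$ is feasible if and only if the compression $U^TF(x)U\succeq0$ is feasible for every matrix $U$ with $n$ rows and at most $d+1$ columns.
\end{Corollary}

We next place these results in the literature. Staircases come from the facial reduction algorithm of Borwein and Wolkowicz \cite{BW81}, which Waki and Muramatsu \cite{WM13} adapted to infeasible systems. Other exact certificates are due to Ramana \cite{Ra97} and to Klep and Schweighofer \cite{KS13}. The theorem of Liu and Pataki was later extended to general cones \cite{LP18}, developed into a characterization of weak infeasibility by Pataki and Touzov \cite{PT}, and used by Pataki \cite{Pa25} to describe the feasible set of Ramana's dual.

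The size bounds in this line of work concern the {\em number} of steps. In particular, it is known to be bounded in terms of $d$: see \cite{KS13}, and Naldi and Sinn \cite[Theorem 3.4]{NS21}. The bound $k\le d$ is what remains of \eqref{bounds} if we use only $r_1,\dots,r_k\ge1$. We do not know of earlier bounds in terms of $d$ on the block sizes of a shortest staircase, or on the width, for weakly infeasible systems.

The rank bound for a single psd matrix is due to Barvinok \cite{Ba95} and Pataki \cite{Pa98}. Im and Wolkowicz \cite{IW21} used facial reduction to strengthen it; their result is about feasible solutions rather than certificates. Kellner, Pfetsch and Theobald \cite{KPT19} studied minimal infeasible subsystems of block diagonal systems by means of Farkas certificates. Louren\c{c}o, Muramatsu and Tsuchiya \cite{LMT16} showed how to shrink the affine space of a weakly infeasible system, whereas we shrink its matrices; see Remark \ref{both}.

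Our proof borrows two devices. One is the rank reducing perturbation behind \cite{Ba95,Pa98}. The other is Flanders' argument \cite{Fl62} about a map of maximum rank in a linear space of maps. The difficulty in using the first is that lowering the rank of one matrix in a staircase can invalidate all later ones. We overcome this by moving the discarded rows into the next step.

The rest of this section proves Theorem \ref{main}. Section \ref{sec-sharp} constructs the extremal systems, Section \ref{sec-feas} treats feasible systems, and Section \ref{sec-disc} collects some remarks.

\medskip
We need a little notation. For subspaces $S,U\subseteq\R^n$ and $L\subseteq\sym n$ let
\begin{align*}
S\circ U&=\operatorname{span}\{uv^T+vu^T: u\in S,\ v\in U\},\\
L(S,U)&=\{X\in L: u^TXv=0\ \ \forall u\in S,\ v\in U\}.
\end{align*}
Since $L(S,U)=L\cap(S\circ U)^\perp$, we have
\begin{equation}\label{perp}
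L(S,U)^\perp=L^\perp+S\circ U .
\end{equation}
To {\em normalize} a nonzero symmetric matrix $\Delta$ means to multiply it by a nonzero scalar so that $I+\Delta$ becomes psd and singular. For integers $x\ge0$ and $\lambda\ge1$ we will use
\begin{equation}\label{tangent}
t(x)\ge\lambda x-t(\lambda-1),\quad\text{with equality exactly when } x\in\{\lambda-1,\lambda\}.
\end{equation}
Indeed, the difference of the two sides is $(x-\lambda)(x-\lambda+1)/2$.

It is convenient to describe staircases without coordinates.

\begin{Definition}
Let $L\subseteq\sym n$ be a subspace and $f$ a linear function on $L$. A {\em chain} of length $k$ for $(L,f)$ is a sequence $Y_1,\dots,Y_{k+1}\in\sym n$, with subspaces $0=S_0\subseteq\dots\subseteq S_{k+1}\subseteq\R^n$, such that
\begin{itemize}
\item $Y_1,\dots,Y_k\in L^\perp$, and $Y_{k+1}\bullet X=f(X)$ for all $X\in L$;
\item $Y_i=Z_i+W_i$ with $Z_i\succeq0$, $W_i\in S_{i-1}\circ\R^n$ and $S_i=S_{i-1}+\ran Z_i$, for all $i$.
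\end{itemize}
Its block sizes are $r_i=\dim S_i-\dim S_{i-1}$, and its width is the dimension of $\sum_i\ran Y_i$. The chain is {\em lean} if $k$ is least possible and, subject to this, $(r_1,\dots,r_{k+1})$ is lexicographically smallest.
\end{Definition}

In a chain $Y_i$ is psd on $S_{i-1}^\perp$, and
\begin{equation}\label{kernel}
S_i^\perp=\{v\in S_{i-1}^\perp: v^TY_iv=0\}.
\end{equation}
Hence the $Y_i$ determine the $S_i$, and $S_{k+1}\subseteq\sum_i\ran Y_i$. Multiplying $Z_i$ on both sides by the orthogonal projector onto $S_{i-1}^\perp$ changes it by an element of $S_{i-1}\circ\R^n$ and does not change $S_i$. So we always write
$$
Z_i=P_iP_i^T\ \text{ with } P_i\in\R^{n\times r_i},\qquad\text{and we set}\qquad L_i=L(S_i,\R^n).
$$
A chain of least length has $r_1,\dots,r_k>0$, since a term with $i\le k$ and $r_i=0$ can be deleted. Also,
\begin{equation}\label{zero}
X\in L,\quad X\succeq0,\quad f(X)=0\qquad\Longrightarrow\qquad XS_{k+1}=0 .
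\end{equation}
Indeed, if $XS_{i-1}=0$, then $0=Y_i\bullet X=\tr(P_i^TXP_i)$, so $XS_i=0$.

The first lemma says that in a lean chain every large block eliminates many variables. Moreover, it does so with the help of a few columns, which are the same for all blocks.

\begin{Lemma}\label{rows}
A lean chain has the following properties.
\begin{enumerate}
\item[(1)] The map $X\mapsto P_{k+1}^TXP_{k+1}$ takes $L_k$ onto $\sym{r_{k+1}}$.
\item[(2)] For every integer $\lambda\ge1$ there is $G\in\R^{n\times\lambda}$ such that for $i=1,\dots,k$ the map
\begin{equation}\label{map}
X\mapsto(P_i^TXP_i,\ P_i^TXG)
\end{equation}
has rank at least $\lambda r_i-t(\lambda-1)$ on $L_{i-1}$.
\end{enumerate}
\end{Lemma}

\pf{of (1)} Otherwise some normalized $\Delta$ is orthogonal to the image. By \eqref{perp} there is an element of $L^\perp$ that equals $P_{k+1}\Delta P_{k+1}^T$ modulo $S_k\circ\R^n$. Adding it to $Y_{k+1}$ replaces $Z_{k+1}$ by $P_{k+1}(I+\Delta)P_{k+1}^T$. This lowers $r_{k+1}$, a contradiction.

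\pf{of (2)} For $i\le k$ let
$$\cB_i=\{P_i^TX: X\in L_{i-1},\ P_i^TXP_i=0\}\subseteq\R^{r_i\times n}.$$
The space $\cB_iG=\{BG:B\in\cB_i\}$ has its largest possible dimension for all $G$ outside a proper algebraic set. We choose one $G$ which maximizes all $k$ of these dimensions.

Fix $i$, and write $P,r,\cB$ for $P_i,r_i,\cB_i$. Let $\cE=\{P^TXP:X\in L_{i-1}\}$. The rank of \eqref{map} on $L_{i-1}$ is $\dim\cE+\dim\cB G$.

\smallskip\noindent{\bf Step 1: the rows that $G$ does not control.}
Let $D\subseteq\R^r$ be the sum of the ranges of all $B\in\cB$ with $BG=0$. Let $\delta=\dim D$, and let $\Pi$ be the orthogonal projector onto $D^\perp$. We claim that
\begin{equation}\label{split}
\dim\cB G=\lambda\delta+\dim\Pi\cB G .
\end{equation}
Take $B_1,\dots,B_\ell\in\cB$ such that the $B_jG$ form a basis of $\cB G$. Take $B\in\cB$ with $BG=0$, and any $G'\in\R^{n\times\lambda}$. For $\epsilon\ne0$ the $\ell+1$ matrices
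$$B_1(G+\epsilon G'),\ \dots,\ B_\ell(G+\epsilon G'),\ BG'$$
lie in $\cB(G+\epsilon G')$, so they are dependent by the choice of $G$. Letting $\epsilon\to0$ gives $BG'\in\cB G$. These matrices $BG'$ span the space of all $r$ by $\lambda$ matrices with columns in $D$. That space has dimension $\lambda\delta$ and is the kernel of $F\mapsto\Pi F$, so \eqref{split} follows.

It now suffices to prove
\begin{equation}\label{goal}
\dim\cE+\dim\Pi\cB G\ge t(r-\delta),
\end{equation}
since then the rank is at least $\lambda\delta+t(r-\delta)\ge\lambda r-t(\lambda-1)$, by \eqref{tangent}. Assume that \eqref{goal} fails.

\smallskip\noindent{\bf Step 2: a perturbation.}
Write $\equiv$ for equality modulo $S_{i-1}\circ\R^n$. For some $Q\in\R^{n\times r}$ we have
$$
Y_i\equiv PP^T,\qquad Y_{i+1}\equiv Z_{i+1}+PQ^T+QP^T .
$$
The function $B\mapsto\tr(BQ\Pi)$ on $\cB$ vanishes when $BG=0$, because then $\Pi B=0$. So it equals $\tr(BGR)$ for some $R\in\R^{\lambda\times r}$. With $Q'=Q(I-\Pi)+GR$ we get
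$$\tr(BQ)=\tr(BQ')\qquad\forall B\in\cB .$$

The matrices $\Delta\in\sym r$ with $\Delta=\Pi\Delta\Pi$ form a space of dimension $t(r-\delta)$. As \eqref{goal} fails, this space contains a normalized $\Delta$ with
$$
\Delta\bullet E=0\quad\forall E\in\cE,\qquad\tr(\Delta FR)=0\quad\forall F\in\Pi\cB G .
$$
The first condition says that
\begin{equation}\label{n1}
P\Delta P^T\in L_{i-1}^\perp .
\end{equation}
Since $Q'\Delta=GR\Delta$, the second gives $\tr(BQ'\Delta)=0$ on $\cB$. Put $P'=P(I+\Delta)$. Then $\tr(P'^TXQ')=\tr(P^TXQ)$ whenever $X\in L_{i-1}$ and $P^TXP=0$. Hence on $L_{i-1}$ the difference of these traces is a linear function of $P^TXP$. So for some $M\in\sym r$
\begin{equation}\label{n2}
P'Q'^T+Q'P'^T-PQ^T-QP^T+PMP^T\in L_{i-1}^\perp .
\end{equation}

\smallskip\noindent{\bf Step 3: moving the discarded rows to the next step.}
By \eqref{perp} there are $N_1,N_2\in L^\perp$ which are $\equiv$ to the matrices in \eqref{n1} and \eqref{n2}, respectively. Choose $\mu$ so that $M+\mu I$ is positive definite, and let
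\begin{align*}
Y_i'&=Y_i+N_1\ \equiv\ P(I+\Delta)P^T,\\
Y_{i+1}'&=Y_{i+1}+N_2+\mu Y_i\ \equiv\ \bigl[Z_{i+1}+P(M+\mu I)P^T\bigr]+P'Q'^T+Q'P'^T .
\end{align*}
Both matrices have changed by elements of $L^\perp$. The first defines the subspace $S_i'=S_{i-1}+\ran P'$, which is strictly smaller than $S_i$. In the second, the sum of the last two terms is in $S_i'\circ\R^n$. The bracket is psd, and its range together with $S_i'$ spans $S_{i+1}$.

Thus replacing $Y_i,Y_{i+1}$ by $Y_i',Y_{i+1}'$ gives a chain in which $S_i$ has shrunk and all other $S_j$ are the same. This contradicts leanness. \qed

\medskip
The second lemma does similar accounting for the columns used by the $\times$ blocks.

\begin{Lemma}\label{cols}
Let $K\subseteq\sym n$ and $S\subseteq\R^n$ be subspaces, and $W\in S\circ\R^n$. Let $C\subseteq\R^n$ be a subspace of least dimension $c$ with $W\in K^\perp+S\circ C$. Then $\dim K-\dim K(S,C)\ge t(c)$.
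\end{Lemma}

\pf{of Lemma \ref{cols}} Modulo $K^\perp$ we have $W=PQ^T+QP^T$, where the columns of $Q$ are a basis of $C$ and those of $P$ are in $S$. The map $X\mapsto P^TXQ+Q^TXP$ from $K$ to $\sym c$ vanishes on $K(S,C)$, so it is enough to show that it is onto. If a normalized $\Delta$ is orthogonal to its image, then $P\Delta Q^T+Q\Delta P^T\in K^\perp$. So we can replace $Q$ by $Q(I+\Delta)$, whose rank is less than $c$, a contradiction. \qed

\medskip
We combine the lemmas in a form that will also cover feasible systems.

\begin{Proposition}\label{core}
Suppose that $(L,f)$ has a chain, and let $k$ be the least length of one. Suppose also that either $\dim L=d$, or $\dim L=d+1$ and $f$ vanishes at some nonzero psd matrix in $L$. Then some chain of length $k$ satisfies $\sum_{i=1}^{k+1}t(r_i)\le d$ and, if $k\ge1$, has a width $w$ with $\phi(k,w)\le d$.
\end{Proposition}

\pf{of Proposition \ref{core}} Among the lean chains choose one of least width $w$. By \eqref{zero}, a psd matrix in $L$ at which $f$ vanishes lies in $L_k$ and in the kernel of the map in Lemma \ref{rows}(1). So in both cases
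\begin{equation}\label{last}
(\dim L-\dim L_k)+t(r_{k+1})\le d .
\end{equation}
The map \eqref{map} vanishes on $L_i$. Thus Lemma \ref{rows}(2) with $\lambda=r_i$ gives $\dim L_{i-1}-\dim L_i\ge t(r_i)$ for $i\le k$. Summing and using \eqref{last} proves the first bound.

Now let $k\ge1$. Fix an integer $\lambda\ge1$, take $G$ from Lemma \ref{rows}, and put $U_0=S_{k+1}+\ran G$. For $i=1,\dots,k$ apply Lemma \ref{cols} to
$$K=L(S_i,U_{i-1}),\qquad S=S_i,\qquad W=W_{i+1}.$$
Call the resulting subspace $C_i$, and let $c_i=\dim C_i$ and $U_i=U_{i-1}+C_i$.

By \eqref{perp} we have $W_{i+1}\in L^\perp+S_i\circ U_i$. Subtract the $L^\perp$ part from $Y_{i+1}$, for each $i$. This gives a chain with the same subspaces $S_i$, and all of its matrices have range in $U_k$. Hence, with $r=r_1+\dots+r_{k+1}$,
\begin{equation}\label{wbound}
w\le\lambda+r+c_1+\dots+c_k .
\end{equation}

Next we count dimensions along the inclusions
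$$
L(S_{i-1},U_{i-1})\ \supseteq\ L(S_i,U_{i-1})\ \supseteq\ L(S_i,U_i)\qquad(i=1,\dots,k),
$$
which lead from $L$ to a space containing $L_k$. The first space contains $L_{i-1}$, and \eqref{map} vanishes on the second. So the first inclusion has codimension at least $\lambda r_i-t(\lambda-1)$. The second has codimension at least $t(c_i)$, by Lemma \ref{cols}. Using \eqref{last}, \eqref{tangent} and \eqref{wbound} in turn, we obtain
\begin{equation}\label{count}
\begin{aligned}
d&\ \ge\ \sum_{i=1}^k\bigl(\lambda r_i-t(\lambda-1)\bigr)+\sum_{i=1}^kt(c_i)+t(r_{k+1})\\
&\ \ge\ \lambda(r+c_1+\dots+c_k)-(2k+1)\,t(\lambda-1)\\
&\ \ge\ \lambda(w-\lambda)-(2k+1)\,t(\lambda-1).
\end{aligned}
\end{equation}

Write $w=1+(2k+3)q+s$ as in \eqref{phi}. For $\lambda=q+1$ the last line of \eqref{count} equals $(2k+3)t(q)+s(q+1)$. This is $\phi(k,w)$ if $s\ge1$. If $s=q=0$, then $\phi(k,w)=1\le t(r_1)\le d$.

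It remains to exclude the case $s=0$, $q\ge1$, $d=(2k+3)t(q)$. Here the last line of \eqref{count} equals $d$ both for $\lambda=q$ and for $\lambda=q+1$. So for each of these values \eqref{wbound} is an equality, and the corresponding $c_i$ lie in $\{\lambda-1,\lambda\}$. The first value gives $w-r\le(k+1)q$, and the second gives $w-r\ge(k+1)q+1$, a contradiction. \qed

\pf{of ``only if'' in Theorem \ref{main}} Let \eqref{p} be infeasible. Then $0\notin\cH$, so $L=\operatorname{span}\cH$ has dimension $d+1$. Let $f$ be the linear function on $L$ which is $-1$ on $\cH$. An equation $Y\bullet X=\beta$ holds on $\cH$ exactly when it is a linear combination of the equations of \eqref{p}.

We first match reformulations with chains. A reformulation \eqref{pref} with rotation $V$ gives the chain $Y_i=V^{-T}A_i'V^{-1}$, in which $S_i$ is spanned by the first $r_1+\dots+r_i$ columns of $V^{-T}$. So a chain exists, by \cite[Theorem 1]{LP15}.

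Conversely, take a chain of least length, and let $w$ be its width. By \eqref{kernel}, for $i\le k$ the form $Y_i$ is nonzero on $S_{i-1}^\perp$, where $Y_1,\dots,Y_{i-1}$ vanish. So the equations $Y_i\bullet X=0$ $(i\le k)$ and $Y_{k+1}\bullet X=-1$ are independent, and row operations make them the first $k+1$ equations. Choose $V$ so that $V^{-T}$ starts with the columns of $P_1,\dots,P_{k+1}$, and its first $w$ columns span $\sum_i\ran Y_i$. The matrices $V^TY_iV$ then form a staircase with the same length, block sizes and width as the chain.

If the least length is $k=0$, we apply Proposition \ref{core} with $d+1$ in place of $d$. Suppose $k\ge1$. Two disjoint nonempty closed convex sets without a common direction of recession can be strongly separated \cite[Corollary 11.4.1]{Ro70}. For $\cH$ and the psd cone such a separation would be a Farkas certificate. Hence some nonzero psd matrix is parallel to $\cH$. It lies in $L$ and $f$ vanishes at it, so Proposition \ref{core} gives \eqref{bounds}.

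Finally, $t(q)\ge q$ implies $\phi(k,w)\ge w-1$. Since $s+1\le2k+3$, we also have
$$
\frac{w^2}{4k+6}\ \le\ \frac{(2k+3)q^2}{2}+q(s+1)+\frac{s+1}{2}\ \le\ \phi(k,w).
$$
These two inequalities give the last assertion of the theorem. \qed

\begin{Example}
Consider \eqref{mot} with a diagonal $B$ of order $2$, so $d=2$. The obvious chain is
$$
Y_1=\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad Y_2=-\frac12\begin{pmatrix}0&I\\I&0\end{pmatrix}.
$$
It has $t(r_1)=3>d$, so it is not lean. The matrix $\Delta=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ is orthogonal to every diagonal $B$, so we may replace each $I$ by $I+\Delta=ee^T$. The new chain has $r_1=1$ and width $2$. It is the small proof from the start of this section.
\end{Example}

\section{Systems that attain the bounds}\label{sec-sharp}

\begin{Theorem}\label{sharp}
Let $k\ge1$.
\begin{enumerate}
\item[(1)] For all $r_1,\dots,r_k\ge1$ and $r_{k+1}\ge0$ there is an infeasible system with least length $k$ and $d=\sum_it(r_i)$, in which every reformulation \eqref{pref} of length $k$ has block sizes $r_1,\dots,r_{k+1}$.
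\item[(2)] For every $w\ge k+1$ and $d\ge\phi(k,w)$ there is an infeasible system with least length $k$ and $\dim\cH=d$, all of whose compressions of order less than $w$ are feasible. Hence every reformulation \eqref{pref} of it, of any length, has width at least $w$.
\end{enumerate}
\end{Theorem}

Note that $\phi(k,k+1)=k$. So for all $1\le k\le d$ the width needed in the worst case is exactly
$$\max\{w:\phi(k,w)\le d\}.$$
This equals $d+1$ when $k\le d\le2k+2$, so Corollary \ref{helly} is sharp. For fixed $k$ and $d\to\infty$ it is asymptotic to $\sqrt{(4k+6)d}$.

One construction serves for both parts. Take $r_i$ as in (1), and integers $c_1=r_1$ and $0\le c_2,\dots,c_k\le r_1$. Index the rows by disjoint sets $N_1,\dots,N_{k+1},J$, where
$$
|N_i|=r_i,\qquad N_1=\{1,\dots,r_1\},\qquad J=\{(a,j):1\le j\le k,\ 1\le a\le c_j\}.
$$
Up to symmetry, only the following entries of $X$ may be nonzero:
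\begin{itemize}
\item the entries $B_{a,(a',j)}$ with $a\le a'$ of the $N_1\times J$ block $B$;
\item the $N_i\times N_i$ blocks $X_i$, for $i=2,\dots,k+1$;
\item the entry $z_i$ in the first row of $N_i$ and column $(1,1)\in J$, for $i=2,\dots,k$;
\item the $J\times J$ block, which must be of the form $\tau I$.
\end{itemize}
With $z_1=0$, put $g_j=z_j+\sum_{a=1}^{c_j}B_{a,(a,j)}$. Let $\cH$ consist of the matrices of this pattern that satisfy
\begin{equation}\label{eqs}
\tr X_{j+1}=g_j\quad(j=1,\dots,k-1),\qquad \tr X_{k+1}=g_k-1 .
\end{equation}
For $k=1$ and $r_2=0$ this is \eqref{mot} with an upper triangular $B$.

The trace of the $N_1\times N_1$ block is zero. This equation followed by \eqref{eqs} is a staircase of length $k$, so the system is infeasible. Only the first equation in \eqref{eqs} contains $B_{1,(1,1)}$, and for $j\ge2$ only the $j$th contains $z_j$. So these equations are independent, and
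\begin{equation}\label{size}
n=2r_1+\sum_{i=2}^{k+1}r_i+\sum_{j=2}^kc_j,\qquad
\dim\cH=\sum_{i=1}^{k+1}t(r_i)+\sum_{j=2}^kt(c_j).
\end{equation}

\begin{Lemma}\label{length}
For this system every chain has length at least $k$, and every chain of length $k$ has block sizes $r_1,\dots,r_{k+1}$.
\end{Lemma}

\pf{of Lemma \ref{length}} Here $L$ consists of the patterned matrices that satisfy the first $k-1$ equations in \eqref{eqs}, and $f=\tr X_{k+1}-g_k$. Let $T_i$ be the coordinate subspace of $N_1\cup\dots\cup N_i$, and let $D_i$ be the diagonal $0$--$1$ matrix with support $N_i$. For $j\le k$ let $E_j$ have a $1$ in the first row of $N_j$ and column $(1,1)$, a $1$ in the symmetric position, and zeros elsewhere. Then
$$
E_k\in L,\qquad f(E_k)=-1,\qquad D_{j+1}+r_{j+1}E_j\in L\quad(j=1,\dots,k).
$$

Take any chain, with matrices $Y_\ell$ and subspaces $S_\ell$. Applying \eqref{zero} to the matrix with $\tau=1$ and no other nonzero entries gives $\R^J\subseteq S_\ell^\perp$ for all $\ell$. So $\R^J$ is in the kernel of the psd form that $Y_\ell$ defines on $S_{\ell-1}^\perp$. In other words,
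\begin{equation}\label{border}
Y_\ell\ \text{ is orthogonal to }\ S_{\ell-1}^\perp\circ\R^J .
\end{equation}

We claim that if $i\le k$ and $S_{\ell-1}\subseteq T_{i-1}$, then $Y_\ell$ is not the last matrix of the chain, and $S_\ell\subseteq T_i$. Indeed, \eqref{border} gives $Y_\ell\bullet E_j=0$ for $i\le j\le k$. As $f(E_k)\ne0$, the matrix $Y_\ell$ is not the last one. So $Y_\ell\in L^\perp$, and hence $Y_\ell\bullet D_{j+1}=0$ for $i\le j\le k$. Now \eqref{kernel} gives $S_\ell\subseteq T_i$.

By the claim, the length is at least $k$. Suppose it equals $k$. Then $S_i\subseteq T_i$ for $i\le k$. Also $S_i\not\subseteq T_{i-1}$, since otherwise the claim gives $S_k\subseteq T_{k-1}$, and $Y_{k+1}$ could not be last.

Assume that $S_1\ne T_1$. Take a nonzero $h\in T_1\cap S_1^\perp$, and let $a$ be the index of its last nonzero entry. Let $E$ be the patterned matrix in which column $(a,1)$ of $B$ is $h/h_a$, and all other variables are zero. Like $E_1$, it has $g_1=1$ and all other $g_j=0$. By \eqref{border} we have $Y_2\bullet E=0$. If $k=1$, this contradicts $f(E)=-1$. If $k\ge2$, then $D_2+r_2E\in L$ gives $Y_2\bullet D_2=0$, so $S_2\subseteq T_1$, again a contradiction. Thus $S_1=T_1$.

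Let $2\le i\le k$ and $S_{i-1}=T_{i-1}$. All traceless matrices supported on $N_i\times N_i$ are in $L$, so this block of $Y_i$ is a multiple of $I$. The multiple is positive because $S_i\ne S_{i-1}$, hence $S_i=T_i$. Finally, $f$ is the trace on matrices supported on $N_{k+1}\times N_{k+1}$. So this block of $Y_{k+1}$ is $I$, and $S_{k+1}=T_{k+1}$. \qed

\begin{Lemma}\label{irred}
For every nonzero $h\in\R^n$ some $X\in\cH$ is psd on $h^\perp$.
\end{Lemma}

\pf{of Lemma \ref{irred}} Write vectors as $v=(v_1,\dots,v_{k+1},v_J)$, and let $N=\{v\in h^\perp:v_J=0\}$. On $N$ we have $v^TXv=\sum_{i\ge2}v_i^TX_iv_i$. It suffices to find $X\in\cH$ such that
\begin{equation}\label{star}
\text{for every } v\in N,\ \text{ either } v^TXv>0\ \text{ or }\ Xv\in\R h .
\end{equation}
Indeed, the vectors of the second kind form a subspace of the kernel of the form $X$ on $h^\perp$, whatever $\tau$ is. Modulo this subspace $X$ is positive definite on $N$. So by a Schur complement argument $X$ is psd on $h^\perp$ once $\tau$ is large. We distinguish three cases.

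\smallskip\noindent{\bf Case 1: $h_1\ne0$.} Let $a$ be the index of the last nonzero entry of $h_1$. Let column $(a,1)$ of $B$ be $\alpha h_1$, let the other columns be zero, and let all $X_i=I$. Choose $\alpha$ and the $z_i$ to satisfy \eqref{eqs}. If $v\in N$ and $v^TXv\le0$, then only $v_1$ can be nonzero and $h_1^Tv_1=0$. So $Xv=0$.

\smallskip\noindent{\bf Case 2: $h_1=\dots=h_{\ell-1}=0$ and $h_\ell\ne0$, where $2\le\ell\le k+1$.} Let $B=0$, let $X_i=0$ and $z_i=0$ for $i<\ell$, and let $X_i=I$ for $i>\ell$. Let $X_\ell=\epsilon I-\beta h_\ell h_\ell^T$ with $\epsilon>0$. Choose $\beta$ and $z_\ell,\dots,z_k$ to satisfy \eqref{eqs}.

On $N$ we have $h_\ell^Tv_\ell=-\sum_{i>\ell}h_i^Tv_i$. As $\beta>0$, it follows that
$$
v^TXv\ \ge\ \epsilon\|v_\ell\|^2+(1-\beta\|h\|^2)\sum_{i>\ell}\|v_i\|^2 .
$$
If $\ell=k+1$, the sum is empty. Otherwise $\beta=\epsilon r_\ell/\|h_\ell\|^2$, and we take $\epsilon$ so small that $\beta\|h\|^2<1$. Thus $v^TXv>0$ unless $v\in T_{\ell-1}$, in which case $Xv=0$.

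\smallskip\noindent{\bf Case 3: only $h_J$ is nonzero.} Let $(a,j)$ be the lexicographically first index at which $h_J$ is nonzero. Let row $a$ of $B$ be $\alpha h_J^T$, as the pattern allows, and let the other rows be zero. Let $X_i=0$ and $z_i=0$ for $i\le j$, and let $X_i=I$ for $i>j$. The first $j-1$ equations in \eqref{eqs} hold. We satisfy the $j$th by choosing $\alpha$, and the rest by choosing $z_{j+1},\dots,z_k$. If $v\in N$ and $v^TXv\le0$, then $v\in T_j$, and $Xv$ is a multiple of $h$. \qed

\pf{of Theorem \ref{sharp}} For (1) take $c_2=\dots=c_k=0$, and use \eqref{size} and Lemma \ref{length}.

For (2) write $w=1+(2k+3)q+s$ as in \eqref{phi}. We choose $r_1$ and the list of $2k-1$ numbers $r_2,\dots,r_{k+1},c_2,\dots,c_k$ as follows.
\begin{center}
\begin{tabular}{l|c|l}
 & $r_1$ & the list\\ \hline
$s=0$ & $2q+1$ & the last entry is $q-1$, the others are $q$\\
$1\le s\le2k$ & $2q+1$ & the first $s-1$ entries are $q+1$, the others are $q$\\
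$s=2k+1,\ 2k+2$ & $2q+2$ & the first $s-3$ entries are $q+1$, the others are $q$
\end{tabular}
\end{center}
Since $w\ge k+1$, we have $s\ge k$ if $q=0$. So in all cases the entries are nonnegative, $r_2,\dots,r_k\ge1$, and $c_j\le r_1$. Using $t(2q+1)=4t(q)+q+1$, formula \eqref{size} gives $n=w$ and $\dim\cH=\phi(k,w)$. Lemmas \ref{length} and \ref{irred} now settle the case $d=\phi(k,w)$.

For larger $d$ append a diagonal block with $d-\phi(k,w)$ free entries. The least length remains $k$, since deleting the new rows and columns from a chain leaves a chain for the old system. A subspace of dimension less than $w$ projects onto a proper subspace of $\R^w$. So by Lemma \ref{irred} some $X\oplus0$ with $X\in\cH$ is psd on it. \qed

\section{Small certificates for feasible systems}\label{sec-feas}

The same bounds hold for certificates of the optimal value. This includes SDPs whose Lagrange dual has a positive gap or does not attain its value.

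\begin{Theorem}\label{feas}
Let \eqref{p} be feasible, let $C\in\sym n$, and suppose that the supremum $\gamma$ of $C\bullet X$ over \eqref{p} is finite. Then there is an elementary reformulation, with data $(A_i',b_i')$ and rotation $V$, and there is $y\in\R^m$, such that
$$
b_1'=\dots=b_k'=0,\qquad \sum_iy_ib_i'=\gamma,\qquad\text{and}\qquad A_1',\dots,A_k',\ \sum_iy_iA_i'-V^TCV\ \text{ is a staircase}.
$$
They can be chosen so that $k$ is least possible, $\sum_{i=1}^{k+1}t(r_i)\le d$, and the width satisfies $\phi(k,w)\le d$ if $k\ge1$.

In particular $w\le d+1$, and the optimal value of the reformulated problem remains $\gamma$ if only the leading $w$ by $w$ corner of the variable is required to be psd.
\end{Theorem}

The case $k=0$ is the bound of \cite{Pa98} on the rank of an optimal dual slack matrix.

\pf{of Theorem \ref{feas}} Let $L=\operatorname{span}\cH$, and let $f$ be the linear function on $L$ which equals $\gamma-C\bullet X$ on $\cH$. It exists also when $0\in\cH$, since then the feasible set is a cone and $\gamma=0$.

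By \cite[Theorem 2]{LP15} there is a reformulation with the following two properties. Its first $\ell\ge0$ equations have staircase form and zero right hand sides. Further, for some $y$ with $\sum_iy_ib_i'=\gamma$, the lower right block of order $n-r_1-\dots-r_\ell$ of $\sum_iy_iA_i'-V^TCV$ is psd. Undoing the rotation gives a chain for $(L,f)$.

If $0\in\cH$, then $\dim L=d$. Otherwise $\dim L=d+1$, and we take feasible $X_j$ with $f(X_j)\to0$. Their norms are bounded away from zero. So any limit point of $X_j/\|X_j\|$ is a nonzero psd matrix in $L$ at which $f$ vanishes. In both cases Proposition \ref{core} applies.

We turn the resulting chain into a staircase as in the proof of Theorem \ref{main}, making $Y_i\bullet X=0$ $(i\le k)$ the first $k$ equations. The vector $y$ exists because $(Y_{k+1}+C)\bullet X=\gamma$ holds on $\cH$.

Finally, let $X$ satisfy the reformulated equations and have a psd leading corner of order $w$. The first $r_1+\dots+r_k$ rows of this corner vanish. So the inner product of $X$ with the last matrix of the staircase is nonnegative, that is, $V^TCV\bullet X\le\gamma$. \qed

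\section{Discussion}\label{sec-disc}

We first explain why the classical theorems do not directly give our results.

\begin{Remark}
The inequality $F(x)\succeq0$ is equivalent to the infinite family of linear inequalities $v^TF(x)v\ge0$. If it is weakly infeasible, then every finite subfamily is feasible, since otherwise linear programming duality would produce a Farkas certificate. So Helly's theorem for this family does not give Corollary \ref{helly}: the off-diagonal entries of the compression are needed.

One can also apply the Barvinok--Pataki bound to each step of facial reduction separately, but this may increase the length. In \eqref{mot} with an upper triangular $B$ of order $p\ge2$, every extreme choice of $Y_1$ has rank one. By Lemma \ref{length}, however, every shortest chain has $r_1=p$.
\end{Remark}

The next two remarks concern the structure of infeasible systems.

\begin{Remark}
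Liu and Pataki use their theorem to generate all infeasible systems from finitely many staircase patterns for each $n$. By Theorem \ref{main}, one finite list of patterns suffices for all systems in $d$ variables, of every order. We choose an infeasible inequality of order at most $d+1$, border its matrices with arbitrary rows and columns, and rotate. Every result is infeasible, and every infeasible inequality in $d$ variables arises in this way.
\end{Remark}

\begin{Remark}\label{both}
By \cite{LMT16}, the affine space of a weakly infeasible system of order $n$ has an affine subspace of dimension at most $n-1$ which is still weakly infeasible. Corollary \ref{helly} gives an infeasible compression of order at most $d+1$. This compression is again weakly infeasible, since a Farkas certificate for it would give one for the original system. Alternating the two reductions, we can shrink any weakly infeasible system to one with $n=d+1$.
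\end{Remark}

We end with the limits of our results.

\begin{Remark}
The bounds are most useful when $d$ is small compared with $n^2$, as for an SDP in inequality form with few variables. There is no bound on the width in terms of $m$ alone: the single equation $\tr X=-1$ needs width $n$. Our bounds concern ranks and orders only. They say nothing about the bit length of a certificate or the time needed to find one.
\end{Remark}

\section{Conclusion}

The staircase certificate of an infeasible semidefinite system can be chosen shortest, of low rank, and confined to a small corner, all at once. When Farkas' lemma fails, the steps of the staircase share a single Barvinok--Pataki budget, $\sum_it(r_i)\le d$. The order of the corner is governed exactly by the inequality $\phi(k,w)\le d$. In the worst case it grows like $\sqrt d$ for a fixed number of steps, and it never exceeds $d+1$, the number known from linear programming.

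\begin{thebibliography}{99}
\bibitem{Ba95} A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. {\em Discrete Comput. Geom.} 13 (1995), 189--202.
\bibitem{BW81} J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. {\em J. Math. Anal. Appl.} 83 (1981), 495--530.
\bibitem{Fl62} H. Flanders. On spaces of linear transformations with bounded rank. {\em J. London Math. Soc.} 37 (1962), 10--16.
\bibitem{IW21} J. Im and H. Wolkowicz. A strengthened Barvinok--Pataki bound on SDP rank. {\em Oper. Res. Lett.} 49 (2021), 837--841.
\bibitem{KPT19} K. Kellner, M. E. Pfetsch and T. Theobald. Irreducible infeasible subsystems of semidefinite systems. {\em J. Optim. Theory Appl.} 181 (2019), 727--742.
\bibitem{KS13} I. Klep and M. Schweighofer. An exact duality theory for semidefinite programming based on sums of squares. {\em Math. Oper. Res.} 38 (2013), 569--590.
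\bibitem{LP15} M. Liu and G. Pataki. Exact duality in semidefinite programming based on elementary reformulations. {\em SIAM J. Optim.} 25 (2015), 1441--1454. arXiv:1406.7274.
\bibitem{LP18} M. Liu and G. Pataki. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. {\em Math. Program.} 167 (2018), 435--480.
\bibitem{LMT16} B. F. Louren\c{c}o, M. Muramatsu and T. Tsuchiya. A structural geometrical analysis of weakly infeasible SDPs. {\em J. Oper. Res. Soc. Japan} 59 (2016), 241--257.
\bibitem{NS21} S. Naldi and R. Sinn. Conic programming: infeasibility certificates and projective geometry. arXiv:1810.11792.
\bibitem{Pa98} G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. {\em Math. Oper. Res.} 23 (1998), 339--358.
\bibitem{Pa25} G. Pataki. A combinatorial approach to Ramana's exact dual for semidefinite programming. arXiv:2510.07271.
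\bibitem{PT} G. Pataki and A. Touzov. An echelon form of weakly infeasible semidefinite programs and bad projections of the psd cone. arXiv:2110.11437.
\bibitem{Ra97} M. V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. {\em Math. Program.} 77 (1997), 129--162.
\bibitem{Ro70} R. T. Rockafellar. {\em Convex Analysis.} Princeton University Press, 1970.
\bibitem{WM13} H. Waki and M. Muramatsu. Facial reduction algorithms for conic optimization problems. {\em J. Optim. Theory Appl.} 158 (2013), 188--215.
\end{thebibliography}

\end{document}
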